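# Constrained partitioning problems with unequal matroids: the limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ elements with nonnegative costs is to be partitioned into independent sets of $k$ given matroids so that the sum of the largest costs of the parts is minimum. For equal matroids an approximation scheme is known. For unequal matroids the best ratio attainable in polynomial time was only known to lie between order $\log k$ and $\varepsilon k$. We prove that approximation within $k^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for costs 0 and 1 and pairwise isomorphic partition matroids. For arbitrary matroids and fixed $\varepsilon>0$ we attain the ratio $1+\varepsilon+\varepsilon k/\log n$. Under the exponential time hypothesis the order $k/\log n$ is best possible. If the matroids form a complementary class, the best ratio has order $\log n$, unless P = NP. The proof of the bound $k^{1-\varepsilon}$ is elementary. It also gives NP-hardness within polynomial factors for minimum label paths in acyclic digraphs and for minimum satisfying assignments of monotone circuits.

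*Keywords.* Partitioning problems, matroids, Greedy algorithm, hardness of approximation, labelled paths, complementary classes.

## 1. Introduction

Optimal partitions of number sets can often be found by sorting, see e.g. Hwang, Sun and Yao [9]. Burkard and Yao [3] added the requirement that the $i$th part be independent in a given matroid $M_i$. One of their objective functions, which comes from the decomposition of traffic matrices [2], leads to the following problem. Given matroids $M_1,\dots,M_k$ on a set $E$ of $n$ elements with costs $c(e)\ge0$, find a partition $P=(S_1,\dots,S_k)$ of $E$, with $S_i$ independent in $M_i$, which minimizes
$$F(P)=\sum_{i=1}^k\ \max_{e\in S_i}c(e).\tag{1}$$

The method of [3] applies the Greedy algorithm to one matroid after another. It is designed for so-called complementary classes of matroids, and if the matroids differ, it has to try all $k!$ sequences. Burkard and Yao therefore asked whether there are efficient algorithms, or good approximation algorithms, for unequal matroids.

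The strongest results on problem (1) known to us are due to Kawase, Kimura, Makino and Sumita [12]. For equal matroids they proved strong NP-hardness and gave a polynomial time approximation scheme. For unequal matroids, with costs which may also depend on the part, they attained the ratio $\varepsilon k$ and showed that a ratio $o(\log k)$ is NP-hard.

In this paper we close this exponential gap, and we answer the question of Burkard and Yao for the objective function (1). The results are as follows.

- For every $\varepsilon>0$, approximation within $k^{1-\varepsilon}$ is NP-hard. This holds for costs 0 and 1 and for partition matroids which differ only by a renaming of the elements (Theorem 3.4).
- For arbitrary matroids and fixed $\varepsilon>0$, the ratio $1+\varepsilon+\varepsilon k/\log n$ can be attained in polynomial time (Proposition 4.1). Under the exponential time hypothesis no polynomial algorithm has ratio $O(1)+o(k/\log n)$ (Theorem 4.3).
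- For complementary classes, a sequence of the matroids can be found in polynomial time for which the Greedy algorithm has ratio $1+2\ln n$. This is optimal up to a constant factor, unless P = NP (Theorem 5.4).

The first two lower bounds come from the problem of finding a path with few distinct labels in an acyclic digraph. Problems of this kind have been studied in their own right: labelled paths by Hassin, Monnot and Segev [8], labelled matchings by Monnot [15], and satisfying assignments of monotone formulas and circuits by Alekhnovich et al. [1] and Dinur and Safra [4]. The NP-hardness proofs known to us rest on the PCP theorem and give factors smaller than every fixed power of the input size. Kumar et al. [13] obtained polynomial factors for paths in undirected graphs from a conjecture on planted dense subgraphs. Umans [18] used dispersers to obtain nearly linear factors for circuits which compute a monotone function but may contain negations. We obtain polynomial factors for acyclic digraphs, bipartite matchings and circuits without negations from P $\ne$ NP alone, and without the PCP theorem (Corollary 3.5).

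In Section 2 we translate labelled paths into constrained partitions. Section 3 contains the main reduction. In Section 4 we derive the matching bounds of order $k/\log n$, and in Section 5 we treat complementary classes.

## 2. Constrained k-partitions and labelled paths

Throughout, $n\ge2$, costs are rational, and $\log$ denotes the binary logarithm. Our algorithms use independence oracles. In the lower bounds all matroids are given explicitly.

**Definition 2.1** (*constrained k-partition* [3]). A partition $P=(S_1,\dots,S_k)$ of $E$ is a *constrained k-partition* if every $S_i$ is independent in $M_i$. Its *value* is given by (1), and opt denotes the smallest value.

We always assume that a constrained $k$-partition exists. This can be tested by the matroid partition algorithm [5]. Empty parts are allowed and contribute 0, but they will not occur in our hard instances.

A *partition matroid* is given by disjoint blocks with capacities. A set is independent if it lies in the union of the blocks and respects all capacities. Elements outside the blocks are thus loops.

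**Definition 2.2** (*elementary instance*). An instance of (1) is *elementary* if

(a) all costs are 0 or 1,

(b) the matroids are pairwise isomorphic partition matroids whose blocks have at most three elements,

(c) $E$ can be partitioned into bases of $M_1,\dots,M_k$.

The matroids in (b) are both graphic and transversal.

**Definition 2.3** (*labelled network*). A *labelled network* consists of a set $L$ of $q$ labels and an acyclic digraph with a source and a different sink. Parallel arcs are allowed. Every arc carries a nonempty subset of $L$, and the *size* of the network is the sum of the cardinalities of these subsets. We assume that the sink can be reached from the source. By $\lambda$ we denote the smallest number of distinct labels carried by a directed path from the source to the sink.

**Proposition 2.4.** *From a labelled network of size $m$ with $q$ labels one can construct, in time polynomial in $m$ and $q$, an elementary instance with*
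$$k=q+2,\qquad 2km\le n\le 6km,\qquad \lambda\le\mathrm{opt}\le\lambda+2.$$

**Proof.** We delete isolated vertices and subdivide the arcs so that every arc carries exactly one label. Then we replace each vertex of degree $d$ by a directed path on $d$ vertices. The entering arcs are attached to the first vertices of this path and the leaving arcs to the remaining ones, one arc to each. All new arcs get one common new label. Let $s$ be the first vertex replacing the source, and $s'$ the last vertex replacing the sink.

The resulting digraph is acyclic and has maximum degree at most three. It has $q+1$ labels and $m'$ arcs, where $m\le m'\le3m$. The smallest number of labels on an $s$–$s'$ path is $\lambda$ or $\lambda+1$.

For every arc $e$ we introduce an element $x_e$ of cost 1 and an element $y_e$ of cost 0. For every label $i=1,\dots,q+1$, let $M_i$ have the blocks $\{x_e,y_e\}$ of capacity 1, where $e$ runs through the arcs with label $i$. A further matroid $M_0$ has, for every vertex $v$, the block
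$$B_v=\{x_e: e\text{ leaves }v\}\cup\{y_e: e\text{ enters }v\}.$$
Its capacity is $d^+(v)-b(v)$. Here $d^+(v)$ is the outdegree, $b(s)=1$, $b(s')=-1$, and $b(v)=0$ otherwise.

The ranks of these $k$ matroids add up to the number $2m'$ of elements. Therefore every constrained partition consists of bases. In particular $S_0$ contains exactly one of $x_e,y_e$ for every arc $e$, and the partition is determined by
$$U=\{e: x_e\notin S_0\}.$$
If $d_U^+$ and $d_U^-$ denote the degrees in $U$, then
$$|S_0\cap B_v|=d^+(v)-d_U^+(v)+d_U^-(v).$$
Thus $S_0$ is a basis if and only if $d_U^+(v)-d_U^-(v)=b(v)$ for all $v$. In an acyclic digraph this means that $U$ is an $s$–$s'$ path.

For $i\ge1$, the part $S_i$ contains an element of cost 1 exactly if label $i$ occurs on $U$. The part $S_0$ contributes at most 1. Hence $\lambda\le\mathrm{opt}\le\lambda+2$.

It remains to make the matroids isomorphic. Take $k$ disjoint copies of the ground set, numbered $0,\dots,k-1$. The new $i$th matroid is the direct sum which equals $M_{(i+j)\bmod k}$ on copy $j$. Keep the costs on copy 0 and give all other elements cost 0. Every copy can be partitioned into bases, and only copy 0 affects the value. So opt is unchanged, and $n=2km'$. □

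**Example 2.5.** We illustrate the middle step. Let two arcs $a,b$ with labels 1, 2 lead from $s$ to $v$, and let an arc $d$ with label 1 lead from $v$ to $s'$. The blocks of $M_0$ are $\{x_a,x_b\}$, $\{y_a,y_b,x_d\}$ and $\{y_d\}$, each of capacity 1. There are two constrained partitions $(S_0,S_1,S_2)$:
$$(\{x_b,y_a,y_d\},\{x_a,x_d\},\{y_b\})\quad\text{and}\quad(\{x_a,y_b,y_d\},\{y_a,x_d\},\{x_b\}).$$
Their values are 2 and 3, and they correspond to the paths with one and two labels.

## 3. Hardness of approximation

We start from the exact cover problem, which is NP-complete [11]. Given subsets $A_1,\dots,A_N$ of $\{1,\dots,N'\}$, it asks for a vector $z\in\{0,1\}^N$ such that every element lies in exactly one set $A_j$ with $z_j=1$. By adding empty sets we may assume that $N\ge N'$ and that $N$ exceeds any given constant.

Let $p>N$ be a prime. Over the field $\mathbb F_p$ we define
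$$P_z(X)=\sum_{j=1}^N z_jX^{j-1},\qquad R_z(X)=\sum_{j=1}^Nz_j\sum_{i\in A_j}X^{i-1},\qquad T(X)=\sum_{i=1}^{N'}X^{i-1}.\tag{2}$$
A vector $z\in\{0,1\}^N$ is an exact cover if and only if $R_z=T$. Otherwise $R_z$ and $T$ agree at fewer than $N$ points.

A path in a small layered digraph can choose $z$ bit by bit and test $R_z=T$ at a few points. This is the familiar fingerprint method, cf. Lipton [14]. If all such tests are connected in series, however, a path may choose a different $z$ in each of them. We shall use the labels to restrict this freedom. With a small set of labels, most tests can only be passed by vectors from one short list, and such a list cannot deceive all these tests.

**Definition 3.1** (*window*). Let $g\ge1$. The *window* of a polynomial $P\in\mathbb F_p[X]$ at $a\in\mathbb F_p$ is
$$W(P,a)=\bigl(P(a),P(a+1),\dots,P(a+g-1)\bigr)\in\mathbb F_p^g.$$

The next lemma is an additive version of the list decoding argument of Guruswami and Rudra [6] for folded Reed–Solomon codes, which builds on Parvaresh and Vardy [16]. We include the short proof.

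**Lemma 3.2.** *Let $1\le h\le p$ be an integer and let $S\subseteq\mathbb F_p^g$ with $|S|<h^g$. Then there is a set $Z$ of at most $p^g$ polynomials, with $0\in Z$, such that every polynomial $P\notin Z$ of degree less than $N$ satisfies*
$$|\{a\in\mathbb F_p: W(P,a)\in S\}|<ghN.$$

**Proof.** The polynomials in $Y_0,\dots,Y_{g-1}$ of degree less than $h$ in each variable form a vector space of dimension $h^g>|S|$. Hence one of them, $Q\ne0$, vanishes on $S$. Put
$$Q_P(X)=Q\bigl(P(X),P(X+1),\dots,P(X+g-1)\bigr).$$
Let $Z$ consist of 0 and of all $P$ of degree less than $N$ for which $Q_P$ is the zero polynomial. For any other $P$ of degree less than $N$, the polynomial $Q_P$ is nonzero and has degree less than $ghN$. It vanishes at every $a$ with $W(P,a)\in S$. This gives the stated inequality.

It remains to bound $|Z|$. The Artin–Schreier polynomial $X^p-X-1$ is irreducible over $\mathbb F_p$. Let $\xi$ be a root of it. Then $\xi^{p^i}=\xi+i$, and therefore $P(\xi+i)=P(\xi)^{p^i}$. If $Q_P=0$, it follows that $P(\xi)$ is a root of
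$$Q^*(Y)=Q\bigl(Y,Y^p,\dots,Y^{p^{g-1}}\bigr).$$
Since $h\le p$, different monomials of $Q$ yield different powers of $Y$. Thus $Q^*$ is nonzero and has degree at most $p^g-1$. Since $\xi$ has degree $p>N$ over $\mathbb F_p$, different polynomials of degree less than $N$ have different values at $\xi$. So at most $p^g-1$ of them satisfy $Q_P=0$. □

**Proposition 3.3.** *Let $g\ge3$ be fixed. From an exact cover instance with $N\ge g$ one can construct in polynomial time a labelled network with $q$ labels, where $N^{g^2+3g}\le q\le2^gN^{g^2+3g}$, such that*

(i) *$\lambda\le2N^{g+4}$ if an exact cover exists,*

(ii) *$\lambda\ge N^{g^2}$ otherwise.*

**Proof.** Choose a prime $p$ with $N^{g+3}\le p\le2N^{g+3}$, and put
$$h=N^g,\qquad t=g^2+4g+2,\qquad L=\mathbb F_p^g.$$

*Construction.* For $\mathbf a=(a_1,\dots,a_t)\in\mathbb F_p^t$ consider the linear map
$$\sigma_{\mathbf a}:\mathbb F_p^N\to L^t\times\mathbb F_p^t,\qquad \sigma_{\mathbf a}(z)=\bigl(W(P_z,a_1),\dots,W(P_z,a_t);\,R_z(a_1),\dots,R_z(a_t)\bigr).$$
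We define a digraph $G_{\mathbf a}$ whose vertices are the pairs $(j,y)$ with $0\le j\le N$ and $y\in L^t\times\mathbb F_p^t$. For $1\le j\le N$, two arcs leave $(j-1,y)$:

- the arc "$z_j=0$" leads to $(j,y)$;
- the arc "$z_j=1$" leads to $(j,y+\sigma_{\mathbf a}(\mathbf e_j))$, where $\mathbf e_j$ is the $j$th unit vector.

An arc entering $(j,y')$ carries the first $t$ components of $y'$ as its labels. The start vertex is $(0,0)$. All vertices $(N,y)$ for which the last $t$ components of $y$ are $T(a_1),\dots,T(a_t)$ are merged into one terminal vertex. The arcs keep their labels.

Let $z[j]=(z_1,\dots,z_j,0,\dots,0)$. By linearity, the path which follows $z$ reaches $(j,\sigma_{\mathbf a}(z[j]))$ after $j$ steps. Therefore the paths from the start to the terminal correspond to the vectors $z\in\{0,1\}^N$ with
$$R_z(a_i)=T(a_i),\qquad i=1,\dots,t,\tag{3}$$
and the labels on such a path are
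$$W(P_{z[j]},a_i),\qquad j=1,\dots,N,\quad i=1,\dots,t.\tag{4}$$

We connect all $p^t$ digraphs $G_{\mathbf a}$ in series, identifying each terminal with the next start. The first start is the source and the last terminal is the sink. Finally we add an arc from the source to the sink which carries all $q=p^g$ labels. The network has $2Np^{t(g+2)}+1$ arcs, which is polynomial in $N$.

*Proof of* (i). An exact cover $z$ satisfies (3) for every $\mathbf a$, so we can follow the same $z$ in all $G_{\mathbf a}$. By (4) we use only labels $W(P_{z[j]},a)$ with $1\le j\le N$ and $a\in\mathbb F_p$. There are at most $Np\le2N^{g+4}$ of them.

*Proof of* (ii). Suppose that no exact cover exists, and let $S\subseteq L$ with $|S|<h^g=N^{g^2}$. The additional arc cannot be used with labels from $S$. It suffices to find one $G_{\mathbf a}$ which cannot be traversed with these labels either.

Take $Z$ from Lemma 3.2 and put
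$$Z'=\{P+X^{j-1}: P\in Z,\ 1\le j\le N\}\setminus Z.$$
Choose $\mathbf a\in\mathbb F_p^t$ uniformly at random and consider two events:

(I) Some $P\in Z'$ has $W(P,a_i)\in S$ for all $i=1,\dots,t$.

(II) Some $z\in\{0,1\}^N$ with $P_z\in Z$ satisfies (3).

We have $|Z'|\le Np^g$ and $ghN\le N^{g+2}\le p/N$. By Lemma 3.2 and the independence of the $a_i$, event (I) has probability at most $Np^gN^{-t}$.

At most $p^g$ vectors $z$ have $P_z\in Z$. None of them is an exact cover, so each satisfies (3) with probability at most $(N/p)^t\le N^{-t}$. Thus event (II) has probability at most $p^gN^{-t}$.

Since $p^g\le N^{g^2+4g}=N^{t-2}$, the two probabilities add up to at most $(N+1)/N^2<1$. We fix an $\mathbf a$ for which neither event occurs.

Assume that a path through $G_{\mathbf a}$, corresponding to $z$, uses only labels from $S$. We have $P_{z[0]}=0\in Z$. On the other hand $P_{z[N]}=P_z\notin Z$, since $z$ satisfies (3) and (II) does not occur. Let $j$ be the first index with $P_{z[j]}\notin Z$. Then
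$$P_{z[j]}=P_{z[j-1]}+X^{j-1}\in Z'.$$
By (4), the windows of this polynomial at $a_1,\dots,a_t$ all lie in $S$. So (I) occurs, which is a contradiction. □

It is essential that the labels record all prefixes of $z$. Because of this, the estimate of event (I) involves only the polynomially many members of $Z'$ instead of all $2^N$ vectors, and a constant $t$ is sufficient.

**Theorem 3.4.** *For every fixed $\varepsilon$ with $0<\varepsilon<1/2$ it is NP-hard to distinguish elementary instances with $\mathrm{opt}\le k^{\varepsilon}$ from those with $\mathrm{opt}\ge k^{1-\varepsilon}$. Consequently, for every $\varepsilon>0$ it is NP-hard to approximate problem* (1) *within $k^{1-\varepsilon}$, even on elementary instances.*

**Proof.** Apply Proposition 2.4 to the network of Proposition 3.3. Since $N\ge3$, we get
$$N^{g^2}\le k=q+2\le N^{g^2+4g}.$$
If an exact cover exists, then
$$\mathrm{opt}\le2N^{g+4}+2\le N^{g+5}\le k^{(g+5)/g^2}.$$
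Otherwise $\mathrm{opt}\ge N^{g^2}\ge k^{g/(g+4)}$. The two exponents tend to 0 and 1 as $g$ grows, which proves the first statement. The second follows by applying the first with a smaller $\varepsilon$. □

**Corollary 3.5.** *There is a constant $\delta>0$ such that each of the following problems is NP-hard to approximate within $m^\delta$, where $m$ is the input size. Each is also NP-hard to approximate within $q^{1-\varepsilon}$ for every $\varepsilon>0$.*

(i) *In an acyclic digraph whose arcs carry one of $q$ labels each, find a directed path between two given vertices with the fewest distinct labels.*

(ii) *In a bipartite graph whose edges carry one of $q$ labels each, find a perfect matching with the fewest distinct labels.*

(iii) *For a circuit of AND and OR gates with $q$ variables, find a satisfying assignment with the fewest true variables.*

**Proof.** For (i), subdivide the arcs in Proposition 3.3. Large values of $g$ give the factor $q^{1-\varepsilon}$ as above. The choice $g=3$ gives a gap of $N^2/2$ at size $N^{O(1)}$, and hence the factor $m^\delta$.

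For (ii), split every vertex $v$ of this digraph into $v^-$ and $v^+$, and replace each arc $(u,v)$ by the edge $u^+v^-$. Delete the copy $v^-$ of the source and the copy $v^+$ of the sink. For all other vertices add the edge $v^-v^+$, using one common new label. Since the digraph is acyclic, perfect matchings correspond to paths from the source to the sink. The optimum changes by at most 1.

For (iii), take one variable for each label. A vertex other than the source is reachable if and only if some entering arc has a true label and a reachable tail. In an acyclic digraph this recursion is a monotone circuit of linear size. □

## 4. The ratio k/log n

We now determine how much can be gained over the ratio $k$. We first describe an algorithm for arbitrary matroids, and then show that its order cannot be improved under the exponential time hypothesis.

A vector $(\tau_1,\dots,\tau_k)$ of nonnegative thresholds is called *feasible* if there is a constrained $k$-partition with $c(e)\le\tau_i$ for all $i$ and all $e\in S_i$. To test this, we turn the elements of cost greater than $\tau_i$ into loops of $M_i$ and apply the matroid partition algorithm [5]. Enumeration of thresholds is also the basis of the algorithms in [12]. We combine it with a standard device, namely splitting the input into logarithmically many groups, cf. Halldórsson [7].

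Let $0<\varepsilon\le1$ and $m=\lceil(2/\varepsilon)\log n\rceil$.

*Step 1.* Find the smallest cost $\beta$ for which $(\beta,\dots,\beta)$ is feasible. If $\beta=0$, return the corresponding partition. Otherwise split $\{1,\dots,k\}$ into $m$ possibly empty groups of at most $\lceil k/m\rceil$ indices.

*Step 2.* Consider every $\Lambda\in\{\beta,2\beta,4\beta,\dots,2^{\lceil\log k\rceil}\beta\}$ and every vector $(u_1,\dots,u_m)$ of nonnegative integers with sum at most $m(1+2/\varepsilon)$. Give all indices of group $j$ the threshold $u_j\varepsilon\Lambda/(2m)$ and test feasibility.

*Step 3.* Return the best partition found.

**Proposition 4.1.** *For fixed $\varepsilon$ this algorithm runs in polynomial time, and it returns a partition of value at most*
$$\Bigl(1+\varepsilon+\frac{\varepsilon k}{\log n}\Bigr)\mathrm{opt}.$$

**Proof.** There are at most $2^{m(2+2/\varepsilon)}=n^{O(1/\varepsilon^2)}$ vectors $u$, so the running time is polynomial.

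Let $\beta>0$. Since $\beta\le\mathrm{opt}\le k\beta$, one of the values $\Lambda$ satisfies $\mathrm{opt}\le\Lambda\le2\,\mathrm{opt}$. Fix an optimal partition. Let $\gamma_j$ be the largest cost in its parts of group $j$, or 0 if these parts contain no element. Then $\sum_j\gamma_j\le\mathrm{opt}$.

The numbers $u_j=\lceil2m\gamma_j/(\varepsilon\Lambda)\rceil$ have sum at most $m(1+2/\varepsilon)$, and they define feasible thresholds. The partition found for these thresholds has value at most
$$\Bigl\lceil\frac km\Bigr\rceil\sum_{j=1}^m\Bigl(\gamma_j+\frac{\varepsilon\Lambda}{2m}\Bigr)\le\Bigl(1+\frac km\Bigr)(1+\varepsilon)\,\mathrm{opt}.$$
Finally, $(1+\varepsilon)/m\le\varepsilon/\log n$. □

The same proof applies if the costs depend on the part, as in [12]. If empty parts are forbidden, the feasibility test must also find, by bipartite matching, distinct elements $r_1,\dots,r_k$ such that $r_i$ respects $\tau_i$ and is not a loop of $M_i$. As long as some $S_i$ is empty, we then move $r_i$ into it.

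For the lower bound we use the *exponential time hypothesis* (ETH). It states that for some $\kappa>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\kappa v})$. By the sparsification lemma of Impagliazzo, Paturi and Zane [10], one may equivalently let $v$ be the number of variables plus clauses.

There is a reduction of linear size from 3-SAT to exact cover. Its elements are the variables, the clauses and the occurrences of literals. For each variable and truth value, take the set consisting of the variable and the occurrences made false. For each clause and each nonempty subset of its occurrences, take the set consisting of the clause and this subset. Exact covers then correspond to satisfying assignments. Hence ETH yields a constant $\kappa>0$ such that exact cover cannot be decided in time $O(2^{\kappa N})$.

Following an idea of Umans [18], we shall encode strings by their neighbourhoods in a disperser. We need the following theorem of Zuckerman [20]. For all constants $\alpha,\delta,\varepsilon\in(0,1)$ and all large $b$ there are maps
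$$\mathrm{Ext}:\{0,1\}^b\times\{1,\dots,D\}\to\{0,1\}^r,\qquad D=O(b),\quad r\ge(1-\alpha)\delta b,$$
which are computable in polynomial time and have this property: if $u$ is uniform on a set of at least $2^{\delta b}$ strings and $i$ is independent and uniform, then $\mathrm{Ext}(u,i)$ has total variation distance at most $\varepsilon$ from the uniform distribution.

**Lemma 4.2.** *Let $d\ge2$ be a fixed integer. There is a constant $C$ such that the following holds for all large $b$ and $L=\{0,1\}^{\lfloor b/(2d)\rfloor}$. One can assign to every $u\in\{0,1\}^b$, in time polynomial in $b$, a nonempty set $\Gamma(u)\subseteq L$ with $|\Gamma(u)|\le Cb$, such that*
$$|\{u:\Gamma(u)\subseteq S\}|<2^{b/d}\qquad\text{for all }S\subseteq L\text{ with }|S|\le\tfrac23|L|.$$

**Proof.** Take $\alpha=1/2$, $\delta=1/d$ and $\varepsilon=1/4$. Keep only the first $\lfloor b/(2d)\rfloor$ output bits, and let $\Gamma(u)$ be the set of the resulting values $\mathrm{Ext}(u,i)$. A distribution supported on $S$ has distance at least $1/3$ from the uniform distribution on $L$. So fewer than $2^{b/d}$ strings can have $\Gamma(u)\subseteq S$. □

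**Theorem 4.3.** *Assume ETH. For every $\ell\ge1$ there is an $\eta>0$ such that no algorithm with running time $O(n^\ell)$ distinguishes, among elementary instances with $n^\eta\le k\le n$, between*
$$\mathrm{opt}\le\frac{\log n}{\eta}\qquad\text{and}\qquad\mathrm{opt}\ge\frac k2.$$
*In particular no polynomial algorithm for problem* (1) *has ratio $O(1)+o(k/\log n)$, even on elementary instances.*

**Proof.** Let $d\ge2$ be a constant to be chosen below. Consider an exact cover instance, padded so that $N=db$ with $b$ large. We write vectors $z\in\{0,1\}^N$ as $(u_1,\dots,u_d)$ with $u_j\in\{0,1\}^b$. Choose a prime $p$ with $N2^b\le p\le2N2^b$. The polynomial in (2) then splits as
$$R_z=R_{1,u_1}+\dots+R_{d,u_d},$$
where $R_{j,u_j}$ is the contribution of the $j$th block.

Take $L$ and $\Gamma$ from Lemma 4.2. For every $a\in\mathbb F_p$, let $H_a$ have the vertices $(j,y)$ with $0\le j\le d$ and $y\in\mathbb F_p$. For all $j\ge1$, all $y$ and all $u\in\{0,1\}^b$, an arc with label set $\Gamma(u)$ leads from $(j-1,y)$ to $(j,y+R_{j,u}(a))$. The start is $(0,0)$ and the terminal is $(d,T(a))$. As before, we connect all $H_a$ in series and add an arc from the source to the sink which carries all labels.

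If $z$ is an exact cover, we can follow it in every $H_a$. We use only the labels in $\Gamma(u_1)\cup\dots\cup\Gamma(u_d)$, so $\lambda\le dCb$.

Suppose now that there is no exact cover, and let $S\subseteq L$ with $|S|\le\frac23|L|$. By Lemma 4.2, fewer than $(2^{b/d})^d=2^b$ vectors $z$ have $\Gamma(u_j)\subseteq S$ for all $j$. Each of them satisfies $R_z(a)=T(a)$ for fewer than $N$ points $a$. Since $p\ge N2^b$, some $H_a$ cannot be traversed with labels from $S$. Therefore $\lambda>\frac23|L|$.

The size of the network lies between $2^b$ and $dp^22^bCb+|L|=O(b^32^{3b})$. For large $b$, Proposition 2.4 thus gives an elementary instance with
$$2^b\le n\le2^{4b},\qquad n\ge k=|L|+2\ge2^{b/(3d)}\ge n^{1/(12d)}.$$
If an exact cover exists, then $\mathrm{opt}\le dCb+2\le(dC+1)\log n$. Otherwise $\mathrm{opt}>\frac23(k-2)\ge k/2$. We put
$$\eta=\min\Bigl\{\frac1{12d},\frac1{dC+1}\Bigr\}.$$

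The construction takes time $O(2^{c_0b})$, where $c_0$ does not depend on $d$. An algorithm as in the statement would therefore decide exact cover in time $O(2^{(c_0+4\ell)N/d})$. For $d>(c_0+4\ell)/\kappa$ this contradicts ETH.

Finally, any algorithm whose ratio on these instances is smaller than $\eta k/(2\log n)$ distinguishes the two cases. Since $k\ge n^\eta$, the quotient $k/\log n$ tends to infinity on them. This proves the last statement. □

## 5. Complementary classes of matroids

In an elementary instance the ranks add up to $n$. The classes for which the method of [3] was designed satisfy a second condition, and this condition changes the approximability completely.

**Definition 5.1** (*complementary class* [3]). The matroids $M_1,\dots,M_k$ form a *complementary class* if

(a) their ranks add up to $n$,

(b) whenever pairwise disjoint bases of $k-1$ of them are removed from $E$, a basis of the remaining matroid is left.

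We still assume that a constrained $k$-partition exists. By (a), all parts of such a partition are bases. We number the elements so that $c(e_1)\ge\dots\ge c(e_n)$, and we put $E_j=\{e_1,\dots,e_j\}$. For $A\subseteq\{1,\dots,k\}$ let
$$\rho_j(A)=\max\sum_{i\in A}|T_i\cap E_j|,$$
where the maximum is taken over all constrained $k$-partitions $(T_1,\dots,T_k)$.

For a given sequence of the matroids, the *iterated Greedy algorithm* treats them one after another. It selects a maximal independent set of each from the unused elements, which it scans in the order $e_1,\dots,e_n$. The next lemma is the form of the order property of [3] which we need.

**Lemma 5.2.** *For every sequence of the matroids of a complementary class, the iterated Greedy algorithm yields a constrained $k$-partition $(S_1,\dots,S_k)$. For every initial segment $A$ of the sequence and every $j$ we have*
$$\sum_{i\in A}|S_i\cap E_j|=\rho_j(A).$$

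**Proof.** Let the sequence be $M_1,\dots,M_k$. Choose any positive numbers $\mu_{jl}$, and let the constrained partition $(T_1,\dots,T_k)$ maximize
$$\sum_{j=1}^n\sum_{l=1}^k\mu_{jl}\,|(T_1\cup\dots\cup T_l)\cap E_j|.\tag{5}$$

Suppose that some $T_i$ is not the Greedy basis of $M_i$ restricted to $T_i\cup\dots\cup T_k$. Then it can be improved by a single exchange. That is, there are $a<b$ and $i'>i$ such that $e_a\in T_{i'}$, $e_b\in T_i$, and $T_i-e_b+e_a$ is a basis of $M_i$. By (b), the set $T_{i'}-e_a+e_b$ is a basis of $M_{i'}$. This exchange decreases no term of (5) and increases the term with $j=a$, $l=i$. This is a contradiction.

Hence the maximizer is the output of the iterated Greedy algorithm, whatever the $\mu_{jl}$ are. The stated equation follows by fixing one coefficient and letting the others tend to 0. □

**Corollary 5.3.** *For a complementary class, every $\rho_j$ is increasing and submodular, and it can be evaluated in polynomial time.*

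**Proof.** Monotonicity is clear. To evaluate $\rho_j(A)$, apply Lemma 5.2 to a sequence which starts with $A$.

Given $A$ and $B$, choose a sequence in which $A\cap B$ and $A\cup B$ are initial segments. For the resulting partition put $x(I)=\sum_{i\in I}|S_i\cap E_j|$. Then
$$\rho_j(A\cap B)+\rho_j(A\cup B)=x(A)+x(B)\le\rho_j(A)+\rho_j(B).\qquad\square$$

We use the following theorem of Wolsey [19]. Let $\varphi$ be an increasing, integer-valued submodular function with $\varphi(\emptyset)=0$ and maximum $\Phi\ge1$, defined on the subsets of a set of items with nonnegative prices. Then a greedy procedure finds, with polynomially many evaluations, a set $V$ with $\varphi(V)=\Phi$ whose price is within a factor $1+\ln\Phi$ of the minimum.

**Theorem 5.4.** *For a complementary class which admits a constrained $k$-partition, one can find in polynomial time a sequence of the matroids for which the iterated Greedy algorithm yields a value of at most $(1+2\ln n)\,\mathrm{opt}$. For some constant $\delta>0$, approximation within $\delta\ln n$ is NP-hard, even for complementary classes of partition matroids with costs 0 and 1.*

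**Proof.** We take as items the pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le n$. The pair $(i,j)$ has price $c(e_j)$, and it represents the permission to put $e_j,\dots,e_n$ into part $i$. For a set $V$ of pairs define
$$I_j(V)=\{i:(i,j')\in V\text{ for some }j'\le j\},\qquad\varphi(V)=\sum_{j=1}^n\rho_j(I_j(V)).$$
We have $I_j(V\cup V')=I_j(V)\cup I_j(V')$ and $I_j(V\cap V')\subseteq I_j(V)\cap I_j(V')$. By Corollary 5.3, $\varphi$ is therefore increasing and submodular. Its maximum is $\Phi=n(n+1)/2\le n^2$.

Take an optimal partition. For each nonempty part $i$, choose the pair $(i,j)$ such that $e_j$ is its first element. These pairs form a set $V$ of price opt. For every $j$, the parts with indices in $I_j(V)$ cover $E_j$, so $\varphi(V)=\Phi$.

Conversely, let $\varphi(V)=\Phi$. The sets $I_1(V),\dots,I_n(V)$ are nested, so there is a sequence in which all of them are initial segments. By Lemma 5.2, the iterated Greedy algorithm for this sequence puts every $e_j$ into a part $S_i$ with $i\in I_j(V)$. Thus $V$ contains a pair $(i,j')$ with $c(e_{j'})\ge c(e_j)$. It follows that the value of the partition is at most the price of $V$. Wolsey's theorem now gives the first statement.

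For the second statement, consider a set cover instance with nonempty sets $K_1,\dots,K_k$. For every point $v$, introduce a block $B_v$ with as many elements as there are sets containing $v$. One element of $B_v$ has cost 1, and the others have cost 0. Let $M_i$ have the blocks $B_v$ with $v\in K_i$, each of capacity 1.

The ranks add up to $n=\sum_i|K_i|$. Disjoint bases of all matroids except $M_i$ leave one element of $B_v$ if $v\in K_i$, and none otherwise. So the class is complementary. The element of cost 1 in $B_v$ can be given to any part $i$ with $v\in K_i$, independently for each $v$. Hence opt is the size of a smallest cover. By Raz and Safra [17], approximating this size within $\delta\ln n$ is NP-hard for some constant $\delta>0$. □

## 6. Conclusion

We have determined how well the sum of the largest costs can be approximated when the parts must be independent in unequal matroids. For complementary classes the best ratio has order $\log n$, unless P = NP, and the Greedy algorithm attains it once the matroids are suitably ordered. Without condition (b) of Definition 5.1, the ratio $k^{1-\varepsilon}$ is NP-hard already for isomorphic partition matroids. Under ETH the bound of order $k/\log n$ is best possible there.

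Several questions remain open. In Theorem 3.4 the number $n$ is a large power of $k$, and it would be interesting to know the best ratio as a power of $n$. The proof of Proposition 3.3 uses the directions of the arcs, so it does not cover labelled paths in undirected graphs or monotone formulas. Finally, our lower bounds rely on different constraints for different parts. They do not apply to the matrix decomposition problem of [2], in which all parts lie in the intersection of the same two matroids.

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, J. Symbolic Logic 66 (2001) 171–191.

[2] R.E. Burkard, Time-slot assignment for TDMA-systems, Computing 35 (1985) 99–112.

[3] R.E. Burkard and E.-Y. Yao, Constrained partitioning problems, Discrete Appl. Math. 28 (1990) 21–34.

[4] I. Dinur and S. Safra, On the hardness of approximating label-cover, Inform. Process. Lett. 89 (2004) 247–254.

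[5] J. Edmonds and D.R. Fulkerson, Transversals and matroid partition, J. Res. Nat. Bur. Standards 69B (1965) 147–153.

[6] V. Guruswami and A. Rudra, Explicit codes achieving list decoding capacity: error-correction with optimal redundancy, IEEE Trans. Inform. Theory 54 (2008) 135–150.

[7] M.M. Halldórsson, Approximations of weighted independent set and hereditary subset problems, J. Graph Algorithms Appl. 4 (2000) 1–16.

[8] R. Hassin, J. Monnot and D. Segev, Approximation algorithms and hardness results for labeled connectivity problems, J. Combin. Optim. 14 (2007) 437–453.

[9] F.K. Hwang, J. Sun and E.Y. Yao, Optimal set partitioning, SIAM J. Algebraic Discrete Methods 6 (1985) 163–170.

[10] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[11] R.M. Karp, Reducibility among combinatorial problems, in: R.E. Miller and J.W. Thatcher, eds., Complexity of Computer Computations (Plenum, New York, 1972) 85–103.

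[12] Y. Kawase, K. Kimura, K. Makino and H. Sumita, Optimal matroid partitioning problems, Algorithmica 83 (2021) 1653–1676; arXiv:1710.00950.

[13] N. Kumar, D. Lokshtanov, S. Saurabh and S. Suri, A constant factor approximation for navigating through connected obstacles in the plane, in: Proc. ACM-SIAM Symposium on Discrete Algorithms (2021) 822–839.

[14] R.J. Lipton, Efficient checking of computations, in: Proc. STACS 90, Lecture Notes in Computer Science 415 (Springer, Berlin, 1990) 207–215.

[15] J. Monnot, The labeled perfect matching in bipartite graphs, Inform. Process. Lett. 96 (2005) 81–88.

[16] F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, in: Proc. 46th IEEE Symposium on Foundations of Computer Science (2005) 285–294.

[17] R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, in: Proc. 29th ACM Symposium on Theory of Computing (1997) 475–484.

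[18] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proc. 40th IEEE Symposium on Foundations of Computer Science (1999) 465–474.

[19] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.

[20] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory of Computing 3 (2007) 103–128.
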